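# ON STRATEGY-PROOF AND ALMOST STABLE LOTTERIES IN LARGE MANY-TO-ONE MARKETS WITH COMPLEMENTARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For many-to-one matching markets in which firms have bounded quotas and otherwise arbitrary strict preferences over sets of workers, we prove the existence of an individually rational random mechanism that is exactly strategy-proof for all firms and all workers. At every preference profile, the expected fraction of blocking coalitions of each size tends to zero as both sides of the market grow. No substitutability condition is needed. We also characterize the individually rational and strategy-proof random mechanisms as the signed combinations of tree rules that satisfy a monotonicity condition.

*MSC2020 subject classification:* Primary: 91B68; secondary: 91B03, 47J15.

## 1 Introduction.

In a many-to-one market each worker takes at most one job, while each firm hires a team. A clearinghouse for such a market should produce a stable matching, and it should make truthful reporting safe. Neither aim can be guaranteed. No stable mechanism is strategy-proof for both sides (Roth [21]). None is strategy-proof for the firms alone, even with responsive preferences (Roth [22]), and firms can also gain by hiding positions (Sönmez [24]). If workers are complements, a stable matching may not exist (Kelso and Crawford [11]).

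Lotteries enlarge the set of outcomes. Roth *et al.* [23] call a fractional matching *strongly stable* when, for each pair, the product of the two agents' unmet demands for each other is zero. Neme and Oviedo [17] characterize these matchings for responsive many-to-one markets. We extend their product to teams and use its average as a measure of instability. Our question is whether this average, and with it the fraction of blocking coalitions, can be made small without weakening incentives at all.

The large-market literature relaxes incentives or restricts preferences. Immorlica and Mahdian [8], Kojima and Pathak [12] and Lee [14] show that few agents gain much by manipulating when preferences are drawn from suitable distributions. Kannan *et al.* [10] obtain approximate stability and approximate truthfulness for students when capacities are large. With complementarities, Azevedo and Hatfield [1] and Che *et al.* [4] prove that stable matchings exist in continuum markets. Ravindranath *et al.* [20] explore the frontier between stability and strategy-proofness numerically for one-to-one markets. Kuwahara and Sugano [13] show that deterministic one-to-one mechanisms that are weakly group strategy-proof leave a quadratic number of blocking pairs in the worst case.

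Our main result (Theorem 2) is the following. Fix a bound $q$ on the quotas and a number $\varepsilon>0$. For large $n$, every market with at most $n$ agents on each side has an individually rational random mechanism with two properties.

1. Truthful reporting is a dominant strategy for every firm and every worker, whatever their von Neumann–Morgenstern utilities.
2. At every profile, each firm blocks with at most $\varepsilon n^k$ sets of $k$ new workers in expectation, for every $k\le q$.

Firms may rank teams in any way, and a blocking firm may keep any of its current workers. Counting blocking coalitions extends the measure of Eriksson and Häggström [6]. The bound is informative when a positive fraction of all coalitions is acceptable, and says nothing about markets with short lists. The proof gives neither an explicit threshold for $n$ nor an efficient algorithm.

Theorem 1 explains the form of the mechanism. It holds in markets of every size and says that every individually rational, strategy-proof mechanism is a signed combination of rules that operate on trees. It is in the spirit of Gibbard's [7] representation of random voting schemes, and its monotonicity condition is that of Mennle and Seuken [16]. The link between acyclic structures and unique stable outcomes goes back to Pápai [18].

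To prove Theorem 2, we let agents meet at a rate $z$ and write the cavity equations [15] for their availability. The Taylor coefficients of the solution at $z=0$ are sums over trees, which makes them compatible with exact strategy-proofness. Almost stable outcomes require large $z$, where the series may diverge and, with complementarities, the equations have no monotonicity. We use the analytic bifurcation theory of Dancer [5] and Buffoni and Toland [3] to reach large $z$ along one analytic curve. The solution found there can still be approximated by signed combinations of the Taylor coefficients. Extrapolating from Taylor coefficients is familiar from Barvinok [2]. Absorbing the remaining error in a small auxiliary mechanism resembles an idea of Nissim *et al.* [19].

Section 2 describes the market. Section 3 characterizes strategy-proofness. Section 4 studies the availability equations, and Section 5 builds the mechanism. The lemmas are proved in the Appendix.

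## 2 Preliminary Results.

There is a set $F$ of $n$ firms and a set $W$ of $n$ workers. A smaller market is completed with agents who accept nobody. Fix $q\ge1$. A *team* is a set of at least one and at most $q$ workers. The *options* of a firm are the teams, and the options of a worker are the sets $\{f\}$ with $f\in F$.

The preference $P_i$ of agent $i$ is a strictly ordered list of acceptable options. Listed options are better than $\emptyset$, and all other nonempty sets are worse. Every list may be reported. For a set $M$ of agents on the other side, $C_i(M)$ is the first listed option contained in $M$, or $\emptyset$ if there is none.

A *matching* $\mu$ assigns to each firm a team or $\emptyset$, with the teams disjoint. We write $\mu(w)=\{f\}$ if $w\in\mu(f)$, and $\mu(w)=\emptyset$ if $w$ is not hired. The matching is *individually rational* if $C_i(\mu(i))=\mu(i)$ for all $i$.

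**Definition 1.** A firm $f$ and a team $S$ disjoint from $\mu(f)$ **block** $\mu$ if every $w\in S$ prefers $f$ to $\mu(w)$, and $K\cup S\succ_f\mu(f)$ for some $K\subseteq\mu(f)$. An individually rational matching without blocks is **stable**.

**Example 1.** Firm $f_1$ lists only $\{w_1,w_2\}$, and firm $f_2$ lists $\{w_1\},\{w_2\}$. Worker $w_1$ lists $f_1,f_2$, and worker $w_2$ lists $f_2,f_1$. If $f_1$ hires both, then $(f_2,\{w_2\})$ blocks. If $f_2$ hires $w_1$, then $(f_1,\{w_1,w_2\})$ blocks. In the remaining individually rational matchings, $(f_2,\{w_1\})$ blocks. So no matching is stable.

A *mechanism* assigns a lottery over matchings to each profile $P$. It is individually rational if all matchings that it can draw are.

**Definition 2.** An individually rational mechanism is **strategy-proof** if, for every profile $P$, agent $i$ and option $o$ listed in $P_i$, no other report gives $i$ a higher probability of an option at least as good as $o$.

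Equivalently, reporting $P_i$ is a dominant strategy for every utility function that represents $P_i$.

### 2.1 Fractional Matchings and Lotteries.

Let $y=(y_{f,S})$ be a nonnegative vector indexed by firms and teams. The *load* of an agent is the sum of the $y_{f,S}$ for which $\{f\}\cup S$ contains that agent. The *joint load* of two distinct agents is the sum of those for which it contains both. A lottery *implements* $y$ if $\Pr[\mu(f)=S]=y_{f,S}$ for all $f$ and $S$.

**Lemma 1.** *The vector $y$ is implementable in each of the following cases.*

1. *All loads are at most $1/(q+2)$.*
2. *All loads are at most $1/(1+\alpha)$, where $\alpha>0$, and all joint loads are at most a suitable constant $\delta(q,\alpha)>0$.*

*Proof.* See the Appendix. □

## 3 The Strategy-Proof Mechanisms.

A *link* joins a firm and a worker. A *tree* $T$ is a nonempty, connected, acyclic set of links. It has $|T|$ links, and $N_T(i)$ is the set of neighbours of $i$. When $T$ is rooted at $i$, we write $\mathrm{pa}_i(v)$ and $\mathrm{ch}_i(v)$ for the parent and the set of children of $v$. The subscript is omitted when the root is clear.

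For a family $\mathcal R$ of options of $i$ and $o\in\mathcal R$, let $m_{\mathcal R,o}(P_i)$ equal $1$ if $i$ lists all of $\mathcal R$ and ranks $o$ last among them, and $0$ otherwise.

**Definition 3.** A **decorated tree** is a tree $T$ together with, for each vertex $i$, a family $\mathcal R_i$ of options whose union is $N_T(i)$. Put
$$e_{ij}=\sum_{o\in\mathcal R_i:\,j\in o}m_{\mathcal R_i,o}(P_i).$$
The **tree rule** $\chi^T$ is given by
$$\chi^T_{f,S}(P)=m_{\mathcal R_f,S}(P_f)\prod_{v\in T,\ v\ne f}e_{v,\mathrm{pa}_f(v)}$$
for $f\in T$ and $S\in\mathcal R_f$. Its other entries are zero.

**Theorem 1.** *Consider an individually rational mechanism that implements $y(P)$ at each profile $P$. It is strategy-proof if and only if the following two conditions hold.*

1. *$y(P)=\sum_T c_T(P)\,\chi^T(P)$, where the sum is over decorated trees and each real coefficient $c_T$ depends only on the reports of agents outside $T$.*
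2. *Moving a listed option up one place never lowers the probability that the agent receives it.*

*Proof.* Let $x_{i,o}$ be the probability that $i$ receives $o$. Thus $x_{f,S}=y_{f,S}$ and $x_{w,\{f\}}=\sum_{S\ni w}y_{f,S}$.

$(\Longrightarrow)$ Fix $i$ and $P_{-i}$. Suppose that two lists begin with the same set $\mathcal A$ of options, possibly in different orders. Strategy-proofness, applied in both directions, shows that they give $\mathcal A$ the same total probability $u(\mathcal A)$. Hence $x_{i,o}=u(\mathcal A\cup\{o\})-u(\mathcal A)$, where $\mathcal A$ is the set of options listed above $o$. Unlisted options have probability zero. Writing $u(\mathcal A)=\sum_{\emptyset\ne\mathcal R\subseteq\mathcal A}\lambda_{\mathcal R}$ gives
$$x_{i,o}=\sum_{\mathcal R\ni o}\lambda_{\mathcal R}(P_{-i})\,m_{\mathcal R,o}(P_i).\tag{1}$$
Condition 2 follows from strategy-proofness applied to the list in which the option is higher.

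The functions $m_{\mathcal R,o}$ are linearly independent. Indeed, in a nontrivial relation take a term with $\mathcal R$ minimal, and evaluate at a list that consists of $\mathcal R$ and ends with $o$. For each agent, extend these functions to a basis of all functions of that agent's report. Expand $y$ in the monomials $\beta=\prod_i\beta_i$ of these bases. If $\beta_i=m_{\mathcal R,o}$, put $\mathcal R_i=\mathcal R$ and $N(i)=\bigcup\mathcal R$, and say that $i$ *points to* the members of $o$.

Call $(f,\beta)$ *active* if $\beta$ has a nonzero coefficient in some $y_{f,S}$. By (1), $\beta_f=m_{\mathcal R_f,S}$, so $\beta$ determines $S$. Therefore $\beta$ has the same coefficient in $x_{w,\{f\}}$ for each $w\in S$. By (1) again, each such $w$ points to $f$, and the following two moves lead to an active pair with the same coefficient.

- The active firm $f$ points to another team of $\mathcal R_f$.
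- A worker $w$ to whom $f$ points now points to another firm $g\in N(w)$, and $g$ becomes the active firm. This forces $g$ to point to $w$.

In particular, at an active pair every $w\in N(f)$ points to $f$, and every firm in $N(w)\setminus\{f\}$ points to $w$.

Fix an active pair $(f,\beta)$. Consider a walk $f=v_0,v_1,\ldots$ with $v_{t+1}\in N(v_t)$ and $v_{t+1}\ne v_{t-1}$. We claim that its vertices are distinct and that each $v_{t+1}$ points to $v_t$ in $\beta$. Assume this up to $v_r$. Make moves along the walk until the last firm among $v_0,\ldots,v_r$ is active. Now $v_{r+1}$ points to $v_r$. If $v_{r+1}$ is a new vertex, its pointer has not changed, and the claim follows. It remains to exclude $v_{r+1}=v_s$ with $s<r-1$.

**Case 1: $v_s$ is a worker.** She now points to $v_{s+1}\ne v_r$, a contradiction.

**Case 2: $v_s$ is a firm.** Then $v_r\in N(v_s)$, so the worker $v_r$ pointed to $v_s$ when $v_s$ was active. At that time she still pointed to $v_{r-1}\neq v_s$, a contradiction.

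The agents reached by these walks therefore form a decorated tree $T$, and $\beta$ is one of the monomials of $\chi^T_{f,S}\prod_{i\notin T}\beta_i$.

Every monomial of every $\chi^T_{g,S'}\prod_{i\notin T}\beta_i$ can be reached by moves. First walk to $g$. Then set the pointers of the firms in order of decreasing distance from $g$, walking to each firm and back. So all these monomials have the same coefficient. Collecting them, and summing over the factors outside $T$, gives condition 1.

$(\Longleftarrow)$ Each tree rule satisfies (1) for firms by definition. For a link $fw$ of $T$,
$$\sum_{S\ni w}\chi^T_{f,S}=m_{\mathcal R_w,\{f\}}(P_w)\prod_{v\ne w}e_{v,\mathrm{pa}_w(v)},$$
so it also satisfies (1) for workers. Thus condition 1 yields the set function $u$. It is monotone because probabilities are nonnegative, and submodular by condition 2. Under any report, the total probability of a set $\mathcal A$ of options is therefore at most $u(\mathcal A)$. Equality holds when the list begins with $\mathcal A$. This is strategy-proofness. □

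### 3.1 Menus.

For the construction it is convenient to work with menus.

**Definition 4.** A **menu system** gives, at each profile, a real weight $\nu_i(M)$ to each agent $i$ and each nonempty set $M$ on the other side, such that:

(a) $\nu_i$ does not depend on $P_i$;

(b) $\sum_M\nu_f(M)\mathbf 1[w\in C_f(M)]=\sum_M\nu_w(M)\mathbf 1[f\in C_w(M)]$ for all $f$ and $w$;

(c) $\nu_f(M)=0$ unless all members of $M$ list $f$.

Its **outcome** is the vector $y_{f,S}=\sum_{M:\,C_f(M)=S}\nu_f(M)$.

For $j\notin M\cup R$, put
$$h_{ij}(M)=\mathbf 1[j\in C_i(M\cup\{j\})],\qquad \hat h_{ij}(R)=\sum_{M\subseteq R}(-1)^{|R\setminus M|}h_{ij}(M).$$
Then $|\hat h_{ij}(R)|\le 2^{|R|}$. Let $\ell_{wf}$ indicate that $w$ lists $f$, and let $U_{wf}$ be the set of firms that she lists above $f$. We have
$$\hat h_{wf}(R)=\ell_{wf}\,(-1)^{|R|}\,\mathbf 1[R\subseteq U_{wf}].\tag{2}$$

We use two kinds of menu systems. The first is attached to a tree $H$. Starting from the leaves, call a neighbour $j$ of $i$ *available* to $i$ if $h_{ji}(M)=1$, where $M$ is the set of the other neighbours of $j$ that are available to $j$. Let $\nu_i^H$ put weight one on the set of neighbours available to $i$, if this set is nonempty.

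The second is attached to real coefficients $c_T$, one for each tree $T$, that depend only on the reports outside $T$. For nonempty $R$ and $M$, put
$$\rho_i(R)=\sum_{T:\,N_T(i)=R}c_T\prod_{v\in T,\ v\ne i}\hat h_{v,\mathrm{pa}_i(v)}(\mathrm{ch}_i(v)),\qquad \nu^c_i(M)=\sum_{R\supseteq M}(-1)^{|R\setminus M|}\rho_i(R).\tag{3}$$

**Lemma 2.**

1. *Both $\nu^H$ and $\nu^c$ are menu systems.*
2. *Let $\nu$ be a menu system that is nonnegative at every profile, with outcome $y$, and let $\theta>0$ be a constant. A mechanism that implements $\theta y$ at every profile is individually rational and strategy-proof.*

*Proof.* See the Appendix. □

## 4 Almost Strongly Stable Fractional Matchings.

For $z\in\mathbb R$, $a\in\mathbb R^{F\times W}$ and $U\subseteq F$, define
$$b(w,U)=\prod_{g\in U}\Big(1-\frac{z\,a_{gw}}n\Big),\qquad p_{wf}=\frac zn\,\ell_{wf}\,b(w,U_{wf}),$$
$$\Phi_P(z,a)_{fw}=\sum_{R\subseteq W\setminus\{w\}}\hat h_{fw}(R)\prod_{v\in R}p_{vf}.$$
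We use the norm $\|a\|=\max_w\frac1n\sum_f|a_{fw}|$.

Suppose that $0\le z\le n$ and that the entries of $a$ lie in $[0,1]$. Think of each pair as meeting with probability $z/n$, and of $a_{fw}$ as the probability that $f$ wants $w$ if they meet. Let $M_f$ contain each worker $w$ independently with probability $p_{wf}$. Then
$$\Phi_P(z,a)_{fw}=\Pr[w\in C_f(M_f\cup\{w\})].$$
The equation $a=\Phi_P(z,a)$ says that these probabilities are consistent.

Fix an integer $d\ge3q+2$. For $z=d$, put $y^a_{f,S}=\Pr[C_f(M_f)=S]$.

**Lemma 3.** *Let $n$ be large in terms of $q$ and $d$. Suppose that $a\in[0,1]^{F\times W}$ and $\|a-\Phi_P(d,a)\|\le1/(3d^2)$. Then $y^a/(1+1/d)$ is implementable. Under any lottery that implements it, each firm blocks in expectation with at most*
$$\Big(\frac{3q+2}{d}\Big)^{1/(q+1)}n^k$$
*teams of size $k$, for each $k\le q$.*

*Proof.* See the Appendix. □

An approximate solution $a$ depends on every report, so Lemma 3 gives no incentives. We now approximate a solution by sums over trees.

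Put $B=2d$. For each nonempty finite sequence $\omega=((v_1,U_1),\ldots,(v_r,U_r))$ of workers and sets of firms, let
$$\Omega(z,a)_\omega=\prod_{j=1}^r\frac{z\,b(v_j,U_j)}B .$$
We measure $\Omega$ in the supremum norm over $\omega$.

Since $\Phi_P$ depends on $a$ only through $za$, the equation $a=\Phi_P(z,a)$ has a unique formal power series solution $a_P(z)$. Let $\Omega_k(P)$ be the coefficient of $z^k$ in $\Omega(z,a_P(z))$. Its entries vanish for sequences longer than $k$.

By repeated substitution and (2), the coefficient of $z^k$ in $b(v,U)$ along $a_P(z)$ is
$$n^{-k}\sum(-1)^{|\mathrm{ch}(\mathrm{root})|}\prod_{u\ne\mathrm{root}}\hat h_{u,\mathrm{pa}(u)}(\mathrm{ch}(u)).\tag{4}$$
The sum is over rooted trees with $k$ edges whose vertices are labelled by agents of alternating sides. The root has label $v$, its children have labels in $U$, and the neighbours of any one vertex have distinct labels. Labels may otherwise repeat.

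For fixed $k$, the sum has $O(n^k)$ terms, each of absolute value at most $2^k$. Only $O(n^{k-1})$ of them repeat a label, and only $O(n^{k-1})$ use a given agent away from the root. The report of the root does not enter at the root. Hence a change in one report changes $\Omega_k(P)$ by $O(1/n)$.

For a finitely supported real sequence $\gamma=(\gamma_k)_{k\ge1}$, define
$$\Delta(\gamma,P)=\min_{a\in[0,1]^{F\times W}}\Big(\|a-\Phi_P(d,a)\|+\Big\|\Omega(d,a)-\sum_k\gamma_k\Omega_k(P)\Big\|\Big).$$
A firm's report affects one row of $\Phi_P(d,a)$, and a worker's report affects each entry by at most $d/n$. Therefore, for fixed $\gamma$ and $d$, and for profiles $P,P'$ that differ in one report,
$$|\Delta(\gamma,P)-\Delta(\gamma,P')|=O(1/n).\tag{5}$$

The next lemma is the central step. Its point is that one finite set serves all market sizes and all profiles.

**Lemma 4.** *For every $\eta>0$ there is a finite set $\Gamma$ of finitely supported sequences with the following property. For all large $n$ and every profile $P$, some $\gamma\in\Gamma$ satisfies $\Delta(\gamma,P)<\eta/4$.*

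*Proof.* See the Appendix. □

## 5 A strategy-proof and almost stable mechanism.

**Theorem 2.** *For every $q\ge1$ and $\varepsilon>0$ there is $n_0$ such that the following holds for all $n\ge n_0$. Consider a market with at most $n$ firms and at most $n$ workers, in which firms have arbitrary strict preferences over teams of at most $q$ workers. There is an individually rational and strategy-proof mechanism such that, for every profile, every firm $f$ and every $k\le q$,*
$$\mathbb E\,\big|\{S:\ |S|=k,\ (f,S)\text{ blocks }\mu\}\big|\le\varepsilon n^k.$$

*Proof.* Choose $d\ge3q+2$ so that
$$\frac1d+\Big(\frac{3q+2}d\Big)^{1/(q+1)}\le\varepsilon.$$
Put $B=2d$ and $A=Be^{2B}$. Choose $\eta\in(0,1/(3d^2)]$ so small that $\lambda=2\eta\exp(2Ae^{2A})$ satisfies $2d\lambda\le1/(q+2)$. Take $\Gamma$ from Lemma 4, and let $L$ bound the supports of its members. From now on $n$ is large, and the constants in $O(\cdot)$ depend only on these choices.

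**Step 1: The menu system.** Define probability weights on $\Gamma$ by
$$\psi_\gamma(P)=\frac{(\eta/2-\Delta(\gamma,P))^+}{\sum_{\gamma'\in\Gamma}(\eta/2-\Delta(\gamma',P))^+}.$$
The denominator is at least $\eta/4$. By (5), a change in one report changes each weight by $O(1/n)$.

Let $P^T$ be obtained from $P$ by emptying the lists of the vertices of $T$. Put
$$c_T=n^{-|T|}\sum_{\gamma\in\Gamma}\psi_\gamma(P^T)\,\gamma_{|T|}.$$
This coefficient depends only on reports outside $T$, and it vanishes if $|T|>L$.

Next put $\kappa_r=\eta(A/n)^r$ and $\nu^+=\sum_H\kappa_{|H|}\nu^H$, where $H$ ranges over all rooted trees of depth at most two. By Lemma 2,
$$\nu=\nu^c+\nu^+$$
is a menu system. Denote the outcomes of $\nu$ and $\nu^+$ by $y$ and $y^+$.

For any $t>0$, the sum of $(t/n)^{|H|}$ over the trees $H$ with a given root and depth at most two is at most $\exp(te^t)$. By symmetry among the agents of one side, and since $|H|+1\le2^{|H|}$,
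$$\sum_{H\ni i}\kappa_{|H|}\le\frac1n\sum_H(|H|+1)\kappa_{|H|}\le\lambda.\tag{6}$$
Using property (b) for workers, we conclude that all loads of $y^+$ are at most $\lambda$.

**Step 2: Comparison with approximate solutions.** Fix $P$ and write $\psi_\gamma=\psi_\gamma(P)$. For each $\gamma$ with $\psi_\gamma>0$, let $a^\gamma$ attain the minimum in $\Delta(\gamma,P)$. This minimum is less than $\eta/2$. A superscript $\gamma$ marks quantities computed from $(d,a^\gamma)$.

Let $D=1$ for a firm $i$ and $D=2$ for a worker $i$. A *view* of $i$ is a tree $V$ rooted at $i$, of depth at most $D$, in which every worker other than the root lists her parent. These workers are the vertices at depth $D$. Let $M(V)$ be the set of neighbours available to $i$ in $V$. For a firm, it is the set of its children. For a worker $w$, it is the set of children $f$ with $h_{fw}(\mathrm{ch}(f))=1$.

Define
$$\sigma(V)=\sum_T c_T\prod_{u\text{ at depth}\ge D}\hat h_{u,\mathrm{pa}(u)}(\mathrm{ch}(u)),$$
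where $T$ ranges over the trees rooted at $i$ whose part up to depth $D$ is $V$. Define also
$$\sigma^\gamma(V)=\Big(\frac dn\Big)^{|V|}\prod_{v\text{ at depth }D}b^\gamma(v,U_{v,\mathrm{pa}(v)}).$$

Associate with $V$ a sequence $\omega$ of length $|V|$. It has the entry $(v,U_{v,\mathrm{pa}(v)})$ for each worker $v$ at depth $D$, and an entry with $U=\emptyset$ for each firm other than the root. Then $\sigma^\gamma(V)=(B/n)^{|V|}\Omega(d,a^\gamma)_\omega$. By (2) and (4),
$$\sigma(V)=\Big(\frac Bn\Big)^{|V|}\Big(\sum_\gamma\psi_\gamma\sum_k\gamma_k\Omega_k(P)_\omega+O(1/n)\Big).$$
The error has two sources. The trees $T$ have no repeated labels, and their coefficients use $\psi_\gamma(P^T)$ in place of $\psi_\gamma(P)$. If $|V|>L$, both $\sigma(V)$ and the double sum vanish. Hence every view satisfies
$$\Big|\sigma(V)-\sum_\gamma\psi_\gamma\sigma^\gamma(V)\Big|\le\eta\Big(\frac Bn\Big)^{|V|}.\tag{7}$$

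**Step 3: The weights are nonnegative.** Put
$$\tau(V)=\sum_{V'}(-1)^{|V'|-|V|}\sigma(V'),$$
where $V'$ ranges over the views obtained by attaching zero or more new leaves to vertices of $V$. Define $\tau^\gamma$ from $\sigma^\gamma$ in the same way.

A view that strictly contains $V$ has a leaf outside $V$. Inclusion–exclusion over those leaves gives $\sigma(V)=\sum_{V'\supseteq V}\tau(V')$, where the sum is over views of the same agent. For a worker $w$ and $R\neq\emptyset$, (3) now yields
$$\rho_w(R)=\sum_{V:\,\mathrm{ch}(w)=R}\sigma(V)\prod_{f\in R}\hat h_{fw}(\mathrm{ch}(f))=\sum_{V'}\tau(V')\,\mathbf 1[R\subseteq M(V')].$$
The first and last expressions are also equal for a firm, since then $\rho_f(R)$ is $\sigma$ of the star with leaves $R$, or zero if this star is not a view. Inverting, we get for every agent
$$\nu_i^c(M)=\sum_{V:\,M(V)=M}\tau(V).$$
Each view of $i$ is one of the rooted trees in $\nu^+$, so
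$$\nu_i^+(M)\ge\sum_{V:\,M(V)=M}\kappa_{|V|}.\tag{8}$$

We sum (7) over the ways of attaching leaves. Each of the at most $|V|+1$ vertices contributes a factor of at most $(1+B/n)^n\le e^B$. Thus
$$\Big|\tau(V)-\sum_\gamma\psi_\gamma\tau^\gamma(V)\Big|\le\eta\Big(\frac Bn\Big)^{|V|}e^{B(|V|+1)}\le\kappa_{|V|}.\tag{9}$$

*Case 1: The root is a worker $w$.* If $|V|>L$, then $\tau(V)=0$. Otherwise let $R=\mathrm{ch}(w)$. A new firm can only be attached to $w$, and a new worker to at most one firm of $R$. So
$$\tau^\gamma(V)=\sigma^\gamma(V)\Big(1-\frac dn\Big)^{n-|R|}\prod_{v\in W\setminus V}\Big(1-\sum_{f\in R}p^\gamma_{vf}\Big),$$
which is nonnegative once $n\ge dL$. By (9), $\tau(V)\ge-\kappa_{|V|}$ for every view. By (8), $\nu_w\ge0$.

*Case 2: The root is a firm $f$.* If $V$ is the star with leaves $M$, then $\tau^\gamma(V)=\Pr[M_f^\gamma=M]$. By (8) and (9),
$$0\le\nu_f(M)-\sum_\gamma\psi_\gamma\Pr[M_f^\gamma=M]\le2\nu_f^+(M).$$
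If some member of $M$ does not list $f$, all these terms are zero. Therefore $\nu_f\ge0$, and
$$y=\sum_\gamma\psi_\gamma\,y^{a^\gamma}+y^0\qquad\text{with}\qquad 0\le y^0\le2y^+.\tag{10}$$

**Step 4: The lottery.** Put $\theta=d/(d+1)$. With probability $\theta\psi_\gamma$, draw from a lottery that implements $\theta y^{a^\gamma}$. Such a lottery exists by Lemma 3. With the remaining probability $1/(d+1)$, draw from a lottery that implements $d\theta y^0$. This one exists by Lemma 1, because its loads are at most $2d\lambda\le1/(q+2)$.

By (10), the resulting lottery implements exactly $\theta^2y$. By Lemma 2, the mechanism is individually rational and strategy-proof. By Lemma 3, the expected number of teams of size $k$ that block with a given firm is at most
$$\Big(\frac1{d+1}+\Big(\frac{3q+2}d\Big)^{1/(q+1)}\Big)n^k\le\varepsilon n^k.\qquad□$$

The responsive markets of Neme and Oviedo [17] are a special case.

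**Corollary 1.** *Let $n\ge n_0(q,\varepsilon)$. Consider a market with at most $n$ agents on each side, strict responsive preferences and quotas at most $q$. There is an individually rational mechanism with at most $\varepsilon n|F|$ expected blocking pairs at every profile. No worker gains by misreporting her list, and no firm gains by misreporting its preferences, its quota, or both.*

*Proof.* A blocking pair is a block with $k=1$. A false quota of at most $q$ is one of the allowed reports. □

## Conclusions.

In large many-to-one markets with bounded quotas, exact strategy-proofness for both sides and exact individual rationality are compatible with a vanishing fraction of blocking coalitions. This holds at every profile, including those at which no stable matching exists.

The incentive property concerns the lottery and not each of its realizations. Up to a small remainder, the lottery is a mixture of boundedly many almost strongly stable fractional matchings, and we do not claim that the mixture is itself almost strongly stable. An explicit rate of convergence with complementarities, and the extension to many-to-many markets, remain open.

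## A Appendix

### Lemmas and Proofs.

*Proof of Lemma 1.* For a large integer $N$, form a hypergraph with $\lceil Ny_{f,S}\rceil$ copies of each edge $\{f\}\cup S$. Its degrees and pair degrees are $N$ times the loads and joint loads, up to an error independent of $N$.

In case 1, greedy colouring partitions the edges into at most $N$ matchings. In case 2 we use the theorem of Pippenger and Spencer, in the form given by Kahn [9]:

> For all $r$ and $\alpha'>0$ there are $\delta'>0$ and $D_0$ with the following property. If $D\ge D_0$, a hypergraph with edges of size at most $r$, degrees at most $D$ and pair degrees at most $\delta'D$ can be partitioned into at most $(1+\alpha')D$ matchings.

Repeated edges can be made distinct by adding a private vertex to each copy. Taking $\alpha'=\alpha/2$ again gives at most $N$ matchings.

Add empty matchings until there are $N$, and choose one uniformly. It contains $(f,S)$ with probability $\lceil Ny_{f,S}\rceil/N\ge y_{f,S}$. Deleting teams at random makes the probabilities exact. □

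*Proof of Lemma 2.* 1. Properties (a) and (c) follow from the definitions and (2). For $\nu^H$, each side of (b) equals one exactly when $f$ and $w$ are adjacent and available to each other. For $\nu^c$,
$$\sum_M\nu_i^c(M)\mathbf 1[j\in C_i(M)]=\sum_{R\ni j}\rho_i(R)\,\hat h_{ij}(R\setminus\{j\}).$$
The right side is a sum over the trees $T$ that contain the link $ij$. The term of $T$ is $c_T\prod_{v\in T}\hat h_{v,v'}(N_T(v)\setminus\{v'\})$. Here $v'$ is the neighbour of $v$ in the direction of that link, with $i'=j$ and $j'=i$. This is symmetric in $i$ and $j$, which proves (b).

2. By (b), every agent $i$ receives the option $o$ with probability $\theta\sum_M\nu_i(M)\mathbf 1[C_i(M)=o]$. By (a), the weights do not depend on the report of $i$. For each $M$, the true report selects the best subset of $M$. This proves strategy-proofness. Individual rationality follows from (c) and $C_f(C_f(M))=C_f(M)$. □

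*Proof of Lemma 3.* The weight that $y^a$ gives to the pair $(f,w)$ is $p_{wf}\Phi_P(d,a)_{fw}$. If $U$ is an initial segment of the list of $w$, then $\sum_{f\in U}p_{wf}a_{fw}=1-b(w,U)$ by telescoping. Hence
$$\Big|\sum_{f\in U}p_{wf}\Phi_P(d,a)_{fw}-\big(1-b(w,U)\big)\Big|\le\frac1{3d}.\tag{11}$$
All loads of $y^a$ are thus at most $1+1/(3d)$. All joint loads are at most $d^2/n$. Since $(1+1/(3d))^2\le1+1/d$, Lemma 1 applies to $y^a/(1+1/d)$.

Fix an implementing lottery, a firm $f$ and a team $S$ of size $k$. For $w\in S$, let $s_w$ be the probability that $w$ prefers $f$ to $\mu(w)$. By (11),
$$s_w\le\frac nd\,p_{wf}+\frac2d.$$
Let $s_{f,S}$ be the probability that $S$ is disjoint from $\mu(f)$ and $K\cup S\succ_f\mu(f)$ for some $K\subseteq\mu(f)$. Put
$$\alpha_S=\Pr[M_f\cap S=\emptyset,\ C_f(M_f\cup S)\cap S\ne\emptyset].$$
The laws of $\mu(f)$ and $C_f(M_f)$ are within $1/d$ in total variation. Also, $\Pr[M_f\cap S\ne\emptyset]\le qd/n\le1/d$. Therefore $s_{f,S}\le\alpha_S+2/d$.

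The product $s_{f,S}\prod_{w\in S}s_w$ extends the strong stability product of [17, 23] to teams. We bound its average. For $M$ disjoint from $S$,
$$\Pr[M_f=M]\prod_{w\in S}p_{wf}\le\Pr[M_f=M\cup S].$$
Since $|C_f(M_f)|\le q$ and $\sum_wp_{wf}\le d$, it follows that
$$\sum_{|S|=k}\alpha_S\prod_{w\in S}p_{wf}\le\mathbb E\big|\{S\subseteq M_f:\ |S|=k,\ S\cap C_f(M_f)\ne\emptyset\}\big|\le q\,\mathbb E\binom{|M_f|}{k-1}\le qd^{k-1}.$$
Consequently,
$$n^{-k}\sum_{|S|=k}s_{f,S}\prod_{w\in S}s_w\le\frac qd+\frac{2(k+1)}d\le\frac{3q+2}d.$$

The probability that $(f,S)$ blocks is at most the smallest factor of the product. It is therefore at most the product raised to the power $1/(q+1)$. Jensen's inequality finishes the proof. □

Lemma 4 requires two more results. We first record that, for complex $z$ and $a$,
$$|b(w,U)|\le e^{|z|\|a\|},\qquad|\Phi_P(z,a)_{fw}|\le\exp\big(2|z|e^{|z|\|a\|}\big).\tag{12}$$
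These bounds do not depend on $n$ or $P$. By Cauchy's estimates, the same is true of the bounds on all derivatives on bounded sets.

**Lemma 5.** *Let $\Psi_P(z,\cdot)$ be the third iterate of $\Phi_P(z,\cdot)$. For all $r,\zeta>0$, the set $\{\Psi_P(z,a):|z|\le r,\ \|a\|\le r\}$ has a $\zeta$-net whose size is bounded independently of $n$ and $P$.*

*Proof.* By Lipschitz continuity we may fix $z$. By (12), the first application of $\Phi_P$ gives a matrix with uniformly bounded entries. For two such matrices $a$ and $a'$, the definitions give
$$\max_{f,w}|\Phi_P(z,a)_{fw}-\Phi_P(z,a')_{fw}|\le\frac{\mathrm{const}}{n^2}\sum_{g,v}|a_{gv}-a'_{gv}|.$$
This controls the third application. It remains to show that $\Phi_P$ maps matrices with bounded entries into a set with nets of bounded size in normalized $L^2(F\times W)$.

In the sum that defines $\Phi_P$, the terms with $|R|>m_0$ have a total that tends to zero uniformly as $m_0$ grows. We discard them. Cut each worker's list into $J$ consecutive blocks of length at most $\lceil n/J\rceil$. Within a block, $b(v,U_{vf})$ varies by $O(1/J)$. With a uniformly small error, we may therefore replace it by a bounded function $\varphi(v,j)$ of the worker and the block. Give $Z=W\times\{1,\ldots,J\}$ the uniform probability measure.

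The terms with $|R|=m\geq1$ now add up to
$$\frac{z^m}{m!}\ \mathbb E_{\xi_1,\ldots,\xi_m\in Z}\Big[\mathcal K(f,w,\xi_1,\ldots,\xi_m)\prod_t\varphi(\xi_t)\Big].$$
The kernel $\mathcal K$ is independent of $a$, symmetric in the $\xi_t$, and bounded by $(2J)^m$.

Regard $\mathcal K$ as an operator from $L^2(Z)$ to $L^2(F\times W\times Z^{m-1})$. Its Hilbert–Schmidt norm is at most $(2J)^m$, so at most $(2J)^{2m}/t^2$ of its singular values exceed $t$. It therefore maps the bounded functions $\varphi$ into a set with nets of bounded size.

Replace $\varphi$ by $\varphi'$ one factor at a time. By symmetry and the Cauchy–Schwarz inequality, the displayed expression changes in $L^2(F\times W)$ by at most a constant times $\|\mathcal K(\varphi-\varphi')\|$. Combining the nets for $m\le m_0$ proves the lemma. □

We use the following form of Theorem 9.1.1 of Buffoni and Toland [3].

**Theorem (Dancer; Buffoni and Toland).** *Let $E$ be a real Banach space, and let $G:\mathbb R\times E\to E$ be analytic with $G(\lambda,0)=0$ for all $\lambda$. Assume the following.*

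- *$\partial_uG$ is Fredholm of index zero at every zero of $G$, and closed bounded sets of zeros are compact.*
- *The kernel of $\partial_uG(0,0)$ is spanned by a vector $\xi\neq0$, and $\partial_\lambda\partial_uG(0,0)\xi$ is not in the range of $\partial_uG(0,0)$.*
- *$\lambda$ is not constant along the branch of zeros that bifurcates from $(0,0)$.*

*Then the half-branch in the direction $\xi$ extends to a continuous curve of zeros, parametrized by $s\in[0,\infty)$, with three properties.*

1. *Near each $s>0$, the curve has an analytic reparametrization.*
2. *Either its norm tends to infinity, or it is a closed loop that returns to $(0,0)$ with a least period $s_0>0$.*
3. *If it passes twice through a point where $\partial_uG$ is invertible, then it is a closed loop and the two times differ by a multiple of $s_0$.*

**Lemma 6.** *Let $X$ and $Y$ be real Banach spaces. Let $\Phi:\mathbb R\times X\to X$ be analytic, with $\Phi(0,\cdot)$ constant. Assume the following about the solutions of $a=\Phi(z,a)$.*

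- *Closed bounded sets of solutions are compact.*
- *$I-\partial_a\Phi$ is Fredholm of index zero at every solution.*
- *The solutions with $0\le z\le d$ form a bounded set, near which a map $\Omega$ with values in $Y$ is analytic.*

*Let $a(z)$ be the local solution at $z=0$, and let $\Omega_k$ be the Taylor coefficients of $\Omega(z,a(z))$. Then there is a solution $(d,a^*)$ such that $\Omega(d,a^*)$ lies in the closed linear span of the $\Omega_k$.*

*Proof.* Let $a^0=\Phi(0,\cdot)$. On $E=X\times\mathbb R$, define
$$G(\lambda,(x,z))=\big(a^0+x-\Phi(z,a^0+x),\ z(\lambda-z)\big).$$
A zero of $G$ either has $(x,z)=0$, or has $\lambda=z$ and gives a solution $a=a^0+x$.

The derivative $\partial_uG$ is block triangular, with diagonal blocks $I-\partial_a\Phi$ and $\lambda-2z$. At the origin its kernel is spanned by $\xi=(\partial_z\Phi(0,a^0),1)$, and its range is $X\times\{0\}$. Moreover, $\partial_\lambda\partial_uG(0,0)\xi=(0,1)$. The bifurcating branch is $\lambda=z$, $x=a(z)-a^0$, and $\partial_uG$ is invertible on it for small $z>0$. So the theorem applies.

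We claim that $z(s)>0$ for all $s>0$. Otherwise, let $s_1>0$ be the first zero of $z(s)$. The curve is then at the origin at time $s_1$. Just before $s_1$ it lies on the initial half-branch, by local uniqueness of $a(z)$. It thus passes twice through a point where $\partial_uG$ is invertible, at times less than $s_1$ apart. This contradicts property 3, since $s_0\ge s_1$.

The curve is therefore not a loop, and so it is unbounded. The solutions with $0\le z\le d$ are bounded, so the curve reaches $z=d$. Let $s^*$ be the first time at which it does so, and let $a^*$ be the corresponding solution.

Take a continuous linear functional on $Y$ that vanishes on every $\Omega_k$. It vanishes on $\Omega$ along the curve for small $s$. By property 1 and the identity theorem, it does so on all of $[0,s^*]$. The Hahn–Banach theorem gives the conclusion. □

*Proof of Lemma 4.* Enumerate the finitely supported rational sequences as $\gamma^1,\gamma^2,\ldots$. If the lemma fails, then for each $m$ there are $n_m\ge m$ and a profile $P_m$ of that size with
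$$\Delta(\gamma^j,P_m)\ge\eta/4\qquad\text{for all }j\le m.\tag{13}$$

Fix a free ultrafilter on the indices $m$. Let $X$ be the Banach ultraproduct of the matrix spaces. Its elements are bounded sequences $(a_m)$, with norm the ultrafilter limit of $\|a_m\|$, modulo sequences of norm zero. Let $Y$ be the corresponding ultraproduct of the supremum-norm spaces in which $\Omega$ takes its values.

By (12) and Cauchy's estimates, the maps $\Phi_{P_m}$ induce an analytic map $\Phi:\mathbb R\times X\to X$. The complex extensions of the maps $\Omega$ are bounded by one wherever $\sup|z\,b|<B$. So they induce an analytic map $\Omega$ on the open set where this strict inequality holds in the limit. Taylor coefficients pass to the ultraproduct. In particular, $\Omega_k$ is the class of $(\Omega_k(P_m))$, and $\Omega_0=0$. We check the assumptions of Lemma 6.

By Lemma 5, the third iterate $\Psi$ of $\Phi$ maps bounded sets to relatively compact sets. Every solution satisfies $a=\Psi(z,a)$, so closed bounded sets of solutions are compact. At a solution, $(\partial_a\Phi)^3=\partial_a\Psi$ is compact, being the derivative of a compact map. Hence $I-\partial_a\Phi$ is Fredholm of index zero.

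Now let $(z,a)$ be a solution with $0\le z\le d$. Applying $\Phi_{P_m}$ to a representative of $a$ gives a representative with uniformly bounded entries. For this representative and large $m$, the numbers $b(w,U)$ are positive and bounded, so $0\le p_{wf}\le1$. A second application of $\Phi_{P_m}$ then gives a representative whose entries are probabilities. Thus $\|a\|\le1$ and $\sup|z\,b|\le d<B$.

Lemma 6 yields a solution $(d,a^*)$ and a finitely supported rational $\gamma$ with
$$\Big\|\Omega(d,a^*)-\sum_k\gamma_k\Omega_k\Big\|<\eta/4.$$
Use a representative of $a^*$ with entries in $[0,1]$ in the definition of $\Delta$. The ultrafilter limit of $\Delta(\gamma,P_m)$ is then less than $\eta/4$, which contradicts (13). □
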